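# Dynamic Regret beyond Convexity: The Price of a Second Well

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniclass reduction of Salas (2023) bounds dynamic regret by the variation of the minimizer sets, and was proposed as a route to non-convex costs. For convex costs in fixed dimension, that variation can be replaced by the length $P$ of the shortest path through the minimizer sets. We show that this improvement fails as soon as each minimizer set may consist of two convex pieces. In the plane, the minimax regret is then $T^{1/3}+T^{3/5}P^{2/5}$, and a third piece raises it to $T^{1/2}+T^{2/3}P^{1/3}$. In three dimensions, two pieces give the latter rate. All these rates are tight up to a factor $T^{o(1)}$. In dimension $n$, two pieces force regret $T^{(n-1)/(n+1)-o(1)}$ even if all costs share a global minimizer. The lower bound comes from totally real number fields. The upper bound rests on a new incidence theorem for points and wedges.

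## 1 Introduction

Online optimization is a repeated game. On round $t$, a learner picks $\mathbf x_t$ from a convex set $\mathcal X\subset\mathbb R^n$, and the environment then picks and reveals a cost $f_t$. We measure the learner by its worst-case dynamic regret

$$
\text{D-Regret}_f(\mathbf x_{1:T})\equiv\sum_{t=1}^T f_t(\mathbf x_t)-\sum_{t=1}^T\min_{\mathbf x\in\mathcal X}f_t(\mathbf x).
$$

For Lipschitz costs, it is enough to predict a point near the set $\mathcal F_t^*$ of minimizers of $f_t$. Salas (2023) treats this task as uniclass prediction and obtains regret $O(1+\mathcal P_T^*)$, where

$$
\mathcal P_T^*\equiv\sum_{t=2}^T\max_{\mathbf x\in\mathcal X}\big\|\Pi_{\mathcal F_t^*}(\mathbf x)-\Pi_{\mathcal F_{t-1}^*}(\mathbf x)\big\|
$$

and $\Pi$ denotes Euclidean projection. The reduction does not use convexity, and that paper names non-convex costs as a major direction for further work.

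The measure $\mathcal P_T^*$ can be linear in $T$ even when one action minimizes every cost. A sharper measure is the length of the shortest path through the minimizers,

$$
\mathcal Q_T\equiv\min_{\mathbf u_t\in\mathcal F_t^*}\ \sum_{t=2}^T\|\mathbf u_t-\mathbf u_{t-1}\|\ \le\ \mathcal P_T^*.
$$

For convex costs in fixed dimension, regret $O(1+\mathcal Q_T)$ is attainable (Section 2.1). We ask how much of this survives the smallest departure from convexity. Say that a cost has *$k$ wells* if its minimizer set is a union of at most $k$ convex sets, as it is for a minimum of $k$ convex functions. Table 1 gives the answer in the plane for every $k$.

| Wells | Common minimizer | $\mathcal Q_T\le P$ |
|---|---|---|
| $k=1$ (known) | $O(1)$ | $O(1+P)$ |
| $k=2$ | $T^{1/3}$ | $T^{1/3}+T^{3/5}P^{2/5}$ |
| $k\ge3$ | $T^{1/2}$ | $T^{1/2}+T^{2/3}P^{1/3}$ |

*Table 1: Minimax regret in the plane. The last two rows are tight up to a factor $T^{o(1)}$.*

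We also settle the case of two wells in $\mathbb R^3$. The argument has three steps.

- First, we construct $\delta^{-(n+1)/2+o(1)}$ candidate minimizers such that every point of space is the center of a slab of half-width $\delta$ containing at most one candidate. The environment can then charge $\delta$ per round while giving up one candidate.
- Second, we prove a converse for $n\in\{2,3\}$. If each point of a bounded set is separated from all the others, with margin $\delta$, by two half-spaces, then the set has at most $\delta^{-(n+1)/2-o(1)}$ points. This is the main technical result.
- Finally, we deduce an analogue of the centerpoint theorem for unions of two convex sets. It yields an algorithm that sees only the minimizer sets and needs no knowledge of $\mathcal Q_T$.

The results have three limitations. For two wells and $n\ge4$, our upper and lower exponents differ. We make no claim of computational efficiency. The lower bounds use the order of play above, which is also that of Salas (2023), so they do not cover a randomized learner facing an oblivious environment.

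## 2 Related Work

### 2.1 Dynamic Regret

Yang et al. (2016) show that replaying the previous minimizer gives regret proportional to the *longest* path through the minimizer sets. The measure $\mathcal P_T^*$ appears in Zhang et al. (2017).

For convex costs, the shortest path is handled by convex body chasing. The algorithms of Argue et al. (2020) and Sellke (2020) select points $\mathbf c_t\in\mathcal F_t^*$ online, with total movement $O(n(1+\mathcal Q_T))$ in the unit ball. Playing $\mathbf x_t=\mathbf c_{t-1}$ turns this into a regret bound. With a common minimizer, the optimal order is $\sqrt n$ (Sakaue, 2026; Gupta et al., 2026).

Work on general non-convex costs mostly uses randomization, and bounds static regret or regret in terms of function variation (Suggala and Netrapalli, 2020; Héliou et al., 2020). We know of no earlier rates in terms of the number of wells.

### 2.2 The Minimal Distance Problem

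Take $N$ points in the unit square and a line through each, with every line at distance at least $\delta$ from the other points. In their work on Heilbronn's triangle problem, Cohen, Pohoata and Zakharov (2024) prove that $N\le\delta^{-3/2-o(1)}$. Pohoata (2026), building on Hunter et al. (2026), shows that this is sharp, using traces and norms in totally real number fields. Both results need to be strengthened for our game.

The learner may play anywhere, so the lower bound needs a nearly empty slab through *every* point. This is the difference between a matching and a Nikodym set, which Hunter et al. (2026) study over finite fields. We keep Pohoata's trace and norm argument. We add a restriction to a sphere, in the manner of Behrend (1946), which makes the configuration a Cartesian product.

Two wells need not be parallel, so the upper bound must handle wedges. A wedge extends far to one side of its point only. We follow the framework of Cohen, Pohoata and Zakharov: phase-space cells, uniformization, an initial estimate, and a reduction to Lipschitz functions. Like them, we use the high-low method of Roth (1972) and Guth, Solomon and Wang (2019). The additions are a one-sided count, the treatment of all opening angles, and the passage beyond the plane. Our analysis of Lipschitz functions borrows the idea of maximizing a derivative from Preiss (1990). We prove all of these steps below.

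## 3 Preliminaries

### 3.1 Notation

The dimension $n\ge2$ is fixed, and $\mathcal X$ is the closed unit ball. We write $A\lesssim B$ if $A\le CB$, where $C$ may depend on $n$ and on fixed parameters such as $\varepsilon$, but not on $T$, $P$ or $\delta$. For $\theta\ge1$, let

$$
B_\theta(T,P)\equiv\max\Big\{T^{1-1/\theta},\ T^{\theta/(\theta+1)}P^{1/(\theta+1)}\Big\}.
$$

### 3.2 Definitions

**Definition 1 (Wells).** A *$k$-well set* is a nonempty union of at most $k$ closed convex subsets of $\mathcal X$.

**Definition 2 (Convex position).** A finite set $Z\subset\mathcal X$ is in *$(k,\delta)$-convex position* if, for each $\mathbf z\in Z$, the other points of $Z$ are covered by $k$ closed convex sets at distance at least $\delta$ from $\mathbf z$. Let $N_k(\delta)$ be the largest size of such a set.

Such a set is $\delta$-separated, so $N_k(\delta)\lesssim\delta^{-n}$ for every $k$ and $\delta\le1$.

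### 3.3 Assumptions

**Assumption 3.** Each $f_t$ is $1$-Lipschitz on $\mathcal X$, and each $\mathcal F_t^*$ is a $k$-well set.

For $0\le P\le T$, let $\mathcal R_k(T,P)$ be the minimax dynamic regret against environments that satisfy Assumption 3 and ensure $\mathcal Q_T\le P$.

## 4 The Minimax Rates

### 4.1 Motivation

Let $\delta\le1/4$. Suppose that a finite set $Z\subset\frac12\mathcal X$ has the following property:

$$
\text{for every }\mathbf x\in\mathbb R^n\text{ there is a unit vector }\boldsymbol\nu\text{ with }\ \big|\{\mathbf z\in Z:|\langle\boldsymbol\nu,\mathbf z-\mathbf x\rangle|<\delta\}\big|\le1. \tag{1}
$$

The environment answers $\mathbf x_t$ by taking the corresponding vector $\boldsymbol\nu_t$ and playing

$$
f_t(\mathbf x)=\max\{0,\ \delta-|\langle\boldsymbol\nu_t,\mathbf x-\mathbf x_t\rangle|\}. \tag{2}
$$

This cost is the minimum of two hinge functions, so it has two wells. Whatever the learner does, its regret is $T\delta$.

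Each cost is positive on at most one point of $Z$. Hence some $\mathbf z\in Z$ minimizes all but at most $\lfloor T/|Z|\rfloor$ of the costs. On each exceptional round, there is a minimizer within distance $\delta$ of $\mathbf z$. Stepping to it and back gives

$$
\mathcal Q_T\le2\delta\,\lfloor T/|Z|\rfloor. \tag{3}
$$

Points spaced along a segment give $|Z|\approx1/\delta$, which yields only constant regret when $P=0$. We need much larger sets.

### 4.2 Lower Bounds

**Lemma 4.** For every $\varepsilon>0$ and all sufficiently small $\delta$, there is a set $Z\subset\frac12\mathcal X$ satisfying (1) with $|Z|\ge\delta^{-(n+1)/2+\varepsilon}$.

*Proof.* See Appendix A.1. ∎

**Theorem 5.** For every $\varepsilon>0$ and all $0\le P\le T$,

$$
\mathcal R_2(T,P)\ \gtrsim\ T^{-\varepsilon}\Big(T^{\frac{n-1}{n+1}}+T^{\frac{n+1}{n+3}}P^{\frac2{n+3}}\Big).
$$

*Proof.* We may assume $\varepsilon\le1/2$. Put $\theta=(n+1)/2$ and $\theta'=\theta-\varepsilon$. Apply Lemma 4 with

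$$
\delta=c\max\{T^{-1/\theta'},\ (P/T)^{1/(\theta'+1)}\}
$$

for a small constant $c$. If the first term is the larger, then $|Z|>T$ and (3) gives $\mathcal Q_T=0$. Otherwise, (3) gives $\mathcal Q_T\le2T\delta^{1+\theta'}\le P$.

Let $\beta=B_\theta(T,P)/T\in[T^{-1/\theta},1]$. The regret is $T\delta\ge cT\beta^{\theta/\theta'}\ge cT^{1-\varepsilon}\beta$. ∎

The algorithms of Salas (2023) use only the nearest minimizer $\Pi_{\mathcal F_t^*}(\mathbf x_t)$. With that feedback, two wells are already as hard as any number of wells, whichever uniclass loss is chosen.

**Proposition 6.** If $k\ge n+1$, then $\mathcal R_k(T,P)\gtrsim B_n(T,P)$. The same lower bound holds with $k=2$ for every deterministic learner that observes only $\Pi_{\mathcal F_t^*}(\mathbf x_t)$.

*Proof.* See Appendix A.2. ∎

### 4.3 A Matching Algorithm

The upper bound rests on the following geometric theorem.

**Theorem 7.** Let $\theta_n=\max\{(n+1)/2,\ n-1\}$. For every $\varepsilon>0$ and $\delta\le1$, we have $N_2(\delta)\lesssim\delta^{-\theta_n-\varepsilon}$.

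*Proof.* See Appendix B. ∎

Every set satisfying (1) is in $(2,\delta)$-convex position. By Lemma 4, the exponents $\theta_2=3/2$ and $\theta_3=2$ are therefore sharp.

For the rest of this section, put $\theta=\theta_n$ if $k=2$, and $\theta=n$ if $k\ge3$. For a finite set $V$, a point $\mathbf z\in V$ and a $k$-well set $\mathcal F$, let

$$
\operatorname{cut}_V(\mathbf z,\mathcal F)\equiv\big|\{\mathbf z'\in V:\operatorname{dist}(\mathbf z',\mathcal F)\ge\tfrac12\operatorname{dist}(\mathbf z,\mathcal F)\}\big|.
$$

The next lemma finds a point that the environment cannot avoid without avoiding many others.

**Lemma 8.** For every $\varepsilon>0$ there is $c>0$ such that every finite nonempty $V\subset\mathcal X$ contains a point $\mathbf z$ with

$$
\operatorname{cut}_V(\mathbf z,\mathcal F)\ge c\operatorname{dist}(\mathbf z,\mathcal F)^{\theta+\varepsilon}\,|V|\qquad\text{for all $k$-well sets }\mathcal F.
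$$

*Proof.* See Appendix A.3. ∎

> **Algorithm 1: Deepest Candidate**
>
> **Input:** horizon $T$, number of wells $k$.
>
> For phases $j=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Set $r_j=(j/T)^{1/\theta}$. Let $V$ be an $(r_j/4)$-net of $\mathcal X$ of size $O(r_j^{-n})$.
> 2. While $V$ is nonempty:
>    - Play a point $\mathbf x_t\in V$ that maximizes $\inf_{\mathcal F}\operatorname{cut}_V(\mathbf x_t,\mathcal F)/\operatorname{dist}(\mathbf x_t,\mathcal F)^\theta$. The infimum is over $k$-well sets at distance at least $r_j$ from $\mathbf x_t$.
>    - Observe $\mathcal F_t^*$, and delete from $V$ all points at distance at least $r_j/2$ from it.

**Theorem 9.** Under Assumption 3, for every $\varepsilon>0$, Algorithm 1 satisfies

$$
\text{D-Regret}_f(\mathbf x_{1:T})\lesssim T^\varepsilon B_\theta(T,\mathcal Q_T).
$$

*Proof.* See Appendix A.4. ∎

Theorem 5, Proposition 6 and Theorem 9 give the rates announced in the introduction.

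**Corollary 10.** Uniformly over $0\le P\le T$:

- if $n\in\{2,3\}$, then $\mathcal R_2(T,P)=T^{o(1)}B_{(n+1)/2}(T,P)$;
- if $k\ge n+1$, then $\mathcal R_k(T,P)=T^{o(1)}B_n(T,P)$.

## 5 Conclusion and Future Work

For convex costs, the uniclass bound can be improved from $\mathcal P_T^*$ to the shortest path through the minimizers. A second well makes this impossible, and we have determined the resulting polynomial rates in dimensions two and three.

Several questions remain. For two wells and $n\ge4$, we have only placed the exponent $\theta$ between $(n+1)/2$ and $n-1$. The case of three wells in $\mathbb R^3$ is also unresolved here. Finally, our proof of Theorem 7 uses compactness, so it gives no explicit bound on the factor $T^{o(1)}$.

## Appendix A Proofs from Section 4

### A.1 Proof of Lemma 4

Fix a totally real number field of degree $g>\max\{2,n/\varepsilon\}$, for instance the maximal real subfield of a large prime cyclotomic field. Let $\sigma_1,\dots,\sigma_g$ be its real embeddings, and let $\operatorname{Tr}=\sum_i\sigma_i$. For $R\ge1$, let $\mathcal O(R)$ be the set of algebraic integers of the field whose conjugates all lie in $[-R,R]$. The algebraic integers embed as a full lattice in $\mathbb R^g$, so $|\mathcal O(R)|\gtrsim R^g$.

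Traces of algebraic integers are integers. By pigeonhole, there are

- a set $A\subset\mathcal O(R)$ with $|A|\gtrsim R^{g-2}$ on which $\operatorname{Tr}(\alpha^2)$ is constant, and
- a set $A'\subset\mathcal O(R^2)$ with $|A'|\gtrsim R^{2g-2}$ on which $\operatorname{Tr}(\beta)$ is constant.

For distinct $(\boldsymbol\alpha,\beta),(\boldsymbol\alpha',\beta')\in A^{n-1}\times A'$, put

$$
\Delta=\beta'-\beta-\sum_{l=1}^{n-1}\alpha_l(\alpha_l'-\alpha_l),
\qquad\text{so that}\qquad
\operatorname{Tr}\Delta=\frac12\sum_{l=1}^{n-1}\operatorname{Tr}\big((\alpha'_l-\alpha_l)^2\big).
$$

If $\boldsymbol\alpha\ne\boldsymbol\alpha'$, this trace is positive. Otherwise $\Delta=\beta'-\beta$. In both cases $\Delta\neq0$, so the product of its conjugates is a nonzero integer. Each conjugate has absolute value at most $2nR^2$. Hence $|\sigma_1\Delta|\ge(2nR^2)^{1-g}$.

Choose $R$ so that $(2nR^2)^{-g}=2n\delta$, and define

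$$
Z=\Big\{\frac1{2n}\Big(\frac{\sigma_1\boldsymbol\alpha}{R},\frac{\sigma_1\beta}{R^2}\Big):(\boldsymbol\alpha,\beta)\in A^{n-1}\times A'\Big\}\subset\tfrac12\mathcal X.
$$

Then $|Z|\gtrsim R^{(n+1)g-2n}\gtrsim\delta^{-(n+1)/2+n/g}$, which is large enough for small $\delta$.

For $\mathbf z\in Z$, let $\boldsymbol\nu_{\mathbf z}$ be the unit vector in the direction $(-\sigma_1\boldsymbol\alpha/R,\,1)$. The latter vector has norm at most $\sqrt n$. Thus, for all other $\mathbf z'\in Z$,

$$
|\langle\boldsymbol\nu_{\mathbf z},\mathbf z'-\mathbf z\rangle|\ge\frac{|\sigma_1\Delta|}{2nR^2\sqrt n}\ge2\sqrt n\,\delta. \tag{4}
$$

The set $Z$ is a product $Z_1\times\dots\times Z_n$. Let $\mathbf x\in\mathbb R^n$. If some coordinate $x_l$ is at distance at least $\delta$ from $Z_l$, the $l$-th coordinate vector gives an empty slab in (1). Otherwise $\|\mathbf x-\mathbf z\|<\sqrt n\,\delta$ for some $\mathbf z\in Z$. By (4), the slab with normal $\boldsymbol\nu_{\mathbf z}$ then contains no other point of $Z$. ∎

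### A.2 Proof of Proposition 6

Let $\delta=cB_n(T,P)/T$, and let $Z\subset\frac12\mathcal X$ be a $2n\delta$-separated set with $|Z|\gtrsim\delta^{-n}$. The two cases in the proof of Theorem 5 show that $4\delta\lfloor T/|Z|\rfloor\le P$ for small $c$.

For the first claim, let $\boldsymbol\nu_0,\dots,\boldsymbol\nu_n$ be the unit facet normals of a regular simplex, and play

$$
f_t(\mathbf x)=\min_l\max\{0,\delta-\langle\boldsymbol\nu_l,\mathbf x-\mathbf x_t\rangle\}.
$$

This cost is positive only in an open simplex of inradius $\delta$ and circumradius $n\delta$, which contains at most one point of $Z$. So (3) holds, and the regret is $T\delta$.

For the second claim, simulate the learner, answering each $\mathbf x_t$ with a point $\mathbf y_t\in\mathcal X$ at distance $\delta$ from it. Some $\mathbf z\in Z$ is within distance $\delta$ of $\mathbf x_t$ on at most $\lfloor T/|Z|\rfloor$ rounds. On those rounds, obtain $\mathbf u_t$ by moving $\mathbf z$ a distance $2\delta$ directly away from $\mathbf x_t$. On the other rounds, let $\mathbf u_t=\mathbf z$. The costs $f_t(\mathbf x)=\min\{\|\mathbf x-\mathbf y_t\|,\|\mathbf x-\mathbf u_t\|\}$ reproduce the simulated feedback. They give regret $T\delta$ and $\mathcal Q_T\le P$. ∎

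### A.3 Proof of Lemma 8

Suppose that every $\mathbf z\in V$ has a violating set $\mathcal F_{\mathbf z}$. Then $d_{\mathbf z}=\operatorname{dist}(\mathbf z,\mathcal F_{\mathbf z})\in(0,2]$. For $l\ge0$, let $V_l$ be the set of points with $2^{-l}<d_{\mathbf z}\le2^{1-l}$.

Within $V_l$, draw an arc from $\mathbf z$ to $\mathbf z'$ if $\operatorname{dist}(\mathbf z',\mathcal F_{\mathbf z})\ge d_{\mathbf z}/2$. Counting loops, all out-degrees are below $K_l=c\,2^{(1-l)(\theta+\varepsilon)}|V|$. By Turán's theorem, there is a subset of at least $|V_l|/(2K_l)$ points with no arcs between distinct points.

For $\mathbf z$ in this subset, all its other points lie in the closed $(d_{\mathbf z}/2)$-neighborhood of $\mathcal F_{\mathbf z}$. That neighborhood is a union of $k$ convex sets at distance at least $2^{-l-1}$ from $\mathbf z$. Theorem 7 for $k=2$, or the packing bound for $k\ge3$, now gives

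$$
|V_l|\le2K_lN_k(2^{-l-1})\lesssim c\,2^{-l\varepsilon/2}|V|.
$$

For small $c$, summing over $l$ gives $|V|<|V|$, a contradiction. ∎

### A.4 Proof of Theorem 9

Let $d_t=\operatorname{dist}(\mathbf x_t,\mathcal F_t^*)$, and let $J\le T$ be the number of phases started. The regret is at most $\sum_td_t$.

We have $r_j\ge1/T$. By Lemma 8, a round of phase $j$ with $d_t\ge r_j$ deletes at least a fraction $cT^{-\varepsilon/2}d_t^\theta$ of $V$. The fractions deleted in one phase sum to $O(\log 2T)$. All remaining rounds have $d_t^\theta\le J/T$. Therefore $\sum_td_t^\theta\lesssim JT^\varepsilon$, and Hölder's inequality gives

$$
\sum_td_t\lesssim T^{1+\varepsilon}(J/T)^{1/\theta}. \tag{5}
$$

Let $\mathbf u_{1:T}$ attain $\mathcal Q_T$. On the first round of a completed phase $j$, this path is within $r_j/4$ of some net point. When that point is deleted, the path is at distance at least $r_j/2$ from it. So the path moves at least $r_j/4$ within the phase, and

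$$
\mathcal Q_T\ge\frac14\sum_{j<J}r_j\ge\frac T8\Big(\frac{J-1}T\Big)^{1+1/\theta}.
$$

Hence $(J/T)^{1/\theta}\lesssim T^{-1/\theta}+(\mathcal Q_T/T)^{1/(\theta+1)}$. Substituting into (5) completes the proof. ∎

## Appendix B Proof of Theorem 7

Put $m=n-1$ and $\theta=\theta_n$, so that $\theta\ge m$ and $\theta\ge1+m/2$. Suppose the theorem fails. Then, for some $\kappa\in(0,1)$ and a sequence $\delta\to0$, there are sets $\{\mathbf z_i\}$ in $(2,\delta)$-convex position with at least $\delta^{-\theta-2\kappa}$ points. Fix $\eta=\kappa/(6n)$. All $o(1)$ terms refer to this sequence, and we pass to subsequences freely.

We will record how the sets spread across scales in a Lipschitz function $\Phi$ of two variables. Lemma 11 shows that $\Phi$ must grow, Lemma 13 gives a local inequality for $\Phi$, and Lemma 14 shows that these are incompatible.

### B.1 Normalization

By separation, for each $i$ there are unit vectors $\mathbf g_i^\pm$ with $\max_\pm\langle\mathbf g_i^\pm,\mathbf z_j-\mathbf z_i\rangle\ge\delta$ for all $j\ne i$. Write

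$$
\mathbf g_i^\pm=\pm\sqrt{1-\phi_i^2}\,\boldsymbol\nu_i-\phi_i\boldsymbol\omega_i,
$$

with $\boldsymbol\nu_i,\boldsymbol\omega_i$ orthonormal and $\phi_i\in[0,1]$. Then

$$
|\langle\boldsymbol\nu_i,\mathbf z_j-\mathbf z_i\rangle|\ge\delta+\phi_i\langle\boldsymbol\omega_i,\mathbf z_j-\mathbf z_i\rangle.
$$

After keeping a fraction $\delta^{2n\eta+o(1)}$ of the points and changing orthonormal coordinates, we may assume the following:

- All $\boldsymbol\nu_i$ are within $\delta^\eta$ of $\mathbf e_n$, and all $\boldsymbol\omega_i$ are within $\delta^\eta$ of $\mathbf e_1$.
- A single $\phi\in[\delta,1]$ satisfies $\phi_i\le\phi\le2\max\{\phi_i,\delta\}$ for all $i$.
- We have $\phi=\delta^{\varphi+o(1)}$ for some $\varphi\in[0,1]$.

Write $\mathbf z_i=(\mathbf x_i,y_i)\in\mathbb R^m\times\mathbb R$, and let $x_i^1$ be the first coordinate of $\mathbf x_i$. The vector $\boldsymbol\nu_i$ is proportional to $(-\boldsymbol\xi_i,1)$ for some $\boldsymbol\xi_i$ with $\|\boldsymbol\xi_i\|\le1$. Define

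$$
D_{ij}=y_j-y_i-\langle\boldsymbol\xi_i,\mathbf x_j-\mathbf x_i\rangle.
$$

The separation property implies

$$
|D_{ij}|\ge\delta+\phi_i\big(x_j^1-x_i^1-\delta^\eta\|\mathbf z_j-\mathbf z_i\|\big)\qquad(i\ne j). \tag{6}
$$

We will also use $\|\mathbf z_j-\mathbf z_i\|\le2\|\mathbf x_j-\mathbf x_i\|+|D_{ij}|$ and the identity

$$
D_{ij}=D_{il}+D_{lj}+\langle\boldsymbol\xi_l-\boldsymbol\xi_i,\mathbf x_j-\mathbf x_l\rangle. \tag{7}
$$

### B.2 Cells

For $a,b\ge0$ with $a+b\le1$, put $u=\delta^a$ and $w=\delta^b$. Partition the indices into *$(a,b)$-cells* according to three pieces of data:

- the grid cube of side $u$ containing $\mathbf x_i$;
- the grid cube of side $w$ containing $\boldsymbol\xi_i$, whose lowest corner we call $\boldsymbol\xi^0$;
- the grid interval of length $uw$ containing $y_i-\langle\boldsymbol\xi^0,\mathbf x_i\rangle$.

Members of one cell satisfy $\|\mathbf x_j-\mathbf x_i\|\lesssim u$, $\|\boldsymbol\xi_j-\boldsymbol\xi_i\|\lesssim w$ and $|D_{ij}|\lesssim uw$. Conversely, for fixed $i$ and $K_1,K_2,K_3\ge1$, the set

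$$
\{j:\|\mathbf x_j-\mathbf x_i\|\le K_1u,\ \|\boldsymbol\xi_j-\boldsymbol\xi_i\|\le K_2w,\ |D_{ij}|\le K_3uw\}
\ \text{ meets }O\big(K_1^mK_2^m(K_2+K_3)\big)\text{ cells.} \tag{8}
$$

Indeed, once the two cubes are fixed, $y_j-\langle\boldsymbol\xi^0,\mathbf x_j\rangle$ varies by $O((K_2+K_3)uw)$.

We next make the cells uniform. Given $K$ partitions of a set of size $N$, put $K'=(1+\log_2N)^K$. Keep at least $N/K'$ elements whose original cell sizes lie in a common range $[2^{l_q},2^{l_q+1})$ for each partition $q$. These elements meet at most $N/2^{l_q}$ cells of partition $q$. Repeatedly delete any cell of partition $q$ with fewer than $2^{l_q}/(2KK')$ remaining members. At most $N/(2K')$ elements are deleted. In each partition, the surviving cells have sizes within a factor $4KK'$ of one another.

Apply this to the first $K$ rational pairs $(a,b)$ in a fixed enumeration. Since $N\lesssim\delta^{-n}$, we can let $K\to\infty$ so slowly that $KK'=\delta^{-o(1)}$. From now on, $N$ denotes the number of surviving points, so

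$$
N\ge\delta^{-\theta-2\kappa+2n\eta+o(1)}. \tag{9}
$$

By (8) and a diagonal argument, we may assume that the number of nonempty $(a,b)$-cells is $\delta^{-F(a,b)+o(1)}$ for every $(a,b)$. Here $F(0,0)=0$, and $F$ is $n$-Lipschitz in the $\ell_1$ norm. For rational $(a,b)$,

$$
\text{every nonempty }(a,b)\text{-cell has }N\delta^{F(a,b)+o(1)}\text{ members.} \tag{10}
$$

By (8) and approximation from finite rational grids, the upper bound in (10) holds uniformly over all real $(a,b)$.

For $p=(a,b)$, define

$$
\Phi(p)=F(p)-\theta(a+b),\qquad \ell(p)=\min\{1-a-b,\ \varphi+\eta-b\},\qquad \mathcal D=\{p\ge0:\ell(p)\ge0\}.
$$

The function $\Phi$ is $2n$-Lipschitz, and $\Phi(0,0)=0$.

### B.3 The Boundary Estimate

**Lemma 11.** If $p\in\mathcal D$ and $\ell(p)=0$, then $\Phi(p)\ge\kappa$.

*Proof.* Let $p=(a,b)$, put $\phi'=\max\{\phi,\delta/u\}$, and fix a small constant $c$. Subdivide an $(a,b)$-cell as follows:

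- Split its $\boldsymbol\xi$-cube into cubes of side at most $c\phi'$.
- Split the last $m-1$ coordinates of $\mathbf x$ into intervals of length $c\delta/\phi'$.
- Split $y-\langle\boldsymbol\xi^1,\mathbf x\rangle$ into intervals of length $c\delta$, where $\boldsymbol\xi^1$ is the corner of the smaller $\boldsymbol\xi$-cube.

Suppose $i\ne j$ lie in one part, with $s=x_j^1-x_i^1\in[0,u]$. Then $|D_{ij}|\lesssim c(\delta+\phi's)$ and $\|\mathbf z_j-\mathbf z_i\|\lesssim s+\delta/\phi'$, with constants independent of $c$. Since $\phi'\le2\phi_i+2\delta/u$, inequality (6) gives

$$
|D_{ij}|\ge\delta+\phi_is-O(\delta^\eta)(\delta+\phi's)\gtrsim\delta+\phi's.
$$

This is impossible for small $c$. Each part thus has at most one member, and the size of the cell is

$$
\lesssim(1+w/\phi')^m\,(u\phi'/\delta)^{m-1}\,(uw/\delta).
$$

If $\ell(p)=0$, then $b=\min\{1-a,\varphi+\eta\}$, whereas $\phi'=\delta^{\min\{1-a,\varphi\}+o(1)}$. Hence $w\delta^{o(1)}\le\phi'\le w\delta^{-\eta-o(1)}$, and the cell has at most $\delta^{-m(1-a-b)-m\eta-o(1)}$ members. By (9),

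$$
\Phi(p)\ge2\kappa-3n\eta+(\theta-m)(1-a-b)\ge\kappa.\qquad∎
$$

### B.4 An Exponential Sum

We need a form of the double large sieve of Bombieri and Iwaniec (1986).

**Lemma 12.** Let $(\mathbf x_j,y_j)_{j\in J}$ and $(\boldsymbol\xi_i,h_i)_{i\in I}$ be finite families in a fixed bounded subset of $\mathbb R^{m+1}$, and let $\Lambda\ge1$. Suppose each cube of side $1/\Lambda$ contains at most $M_1$ members of the first family and at most $M_2$ of the second. Then

$$
\int_{\Lambda\le|\lambda|\le2\Lambda}\Big|\sum_{i\in I,\,j\in J}e^{\mathrm i\lambda(y_j-h_i-\langle\boldsymbol\xi_i,\mathbf x_j\rangle)}\Big|\,d\lambda\lesssim\Lambda^{1+m/2}\sqrt{|I||J|M_1M_2}.
$$

*Proof.* Choose an even smooth bump $\psi\geq0$ on $\mathbb R^m$, with integral one and support so small that $c_j=\int\psi(\mathbf v)e^{-\mathrm i\langle\mathbf v,\mathbf x_j\rangle}d\mathbf v\ge1/2$ for all $j$. The sum equals $\int A(\mathbf v,\lambda)B(\mathbf v,\lambda)\,d\mathbf v$, where

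$$
A=\sum_jc_j^{-1}e^{\mathrm i(\lambda y_j-\langle\mathbf v,\mathbf x_j\rangle)},\qquad B=\sum_ie^{-\mathrm i\lambda h_i}\psi(\mathbf v-\lambda\boldsymbol\xi_i).
$$

Only the region $\|\mathbf v\|,|\lambda|\lesssim\Lambda$ contributes. Majorize its indicator by a Gaussian of width $\Lambda$ and expand the square. Over this region, we obtain

$$
\iint|A|^2\lesssim\Lambda^{m+1}\sum_{j,j'}e^{-\Lambda^2\|(\mathbf x_j,y_j)-(\mathbf x_{j'},y_{j'})\|^2}\lesssim\Lambda^{m+1}|J|M_1.
$$

Let $\chi\ge0$ be a smooth function supported in $1/2\le|\cdot|\le3$ and equal to one on $1\le|\cdot|\le2$. Then

$$
\iint\chi(\lambda/\Lambda)|B|^2=\sum_{i,i'}\int\chi(\lambda/\Lambda)\,(\psi*\psi)\big(\lambda(\boldsymbol\xi_i-\boldsymbol\xi_{i'})\big)\,e^{\mathrm i\lambda(h_{i'}-h_i)}\,d\lambda.
$$

A term vanishes unless $\|\boldsymbol\xi_i-\boldsymbol\xi_{i'}\|\lesssim1/\Lambda$. In that case, two integrations by parts bound it by $O(\Lambda(1+\Lambda|h_i-h_{i'}|)^{-2})$. The total is $O(\Lambda|I|M_2)$, and Cauchy–Schwarz finishes the proof. ∎

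### B.5 Counting on One Side

For $p=(a,b)\in\mathcal D$, $0\le s\le\ell(p)$ and $0<2t<\ell(p)$, define

$$
\begin{aligned}
G(p,s)&=\tfrac12\big[\Phi(a+s,b)+\Phi(a,b+s)\big]-\Phi(a,b),\\
M(p,t)&=\Phi(a,b)+\Phi(a+t,b+t)-\Phi(a+t,b)-\Phi(a,b+t),\\
\Gamma(p,t)&=M(p,t)+\min_{0\le s\le\ell(p)}\big[G(p,s)+(t-s)_+\big].
\end{aligned}
$$

These functions are continuous. The value of $M$ is unchanged if $\Phi$ is replaced by $F$.

**Lemma 13.** Let $p=(a,b)$ and $t$ be rational, with $0<2t<\ell(p)$ and $a+b+t+\eta\le1$. If $\Phi(a+\eta,b+t)>\Phi(a,b+t)$, then $\Gamma(p,t)\le0$.

*Proof.* Put $u=\delta^a$, $w=\delta^b$, $\rho=\delta^t$ and $N_0=N\delta^{F(a,b)}$. Call a pair $(i,j)$ *forward* if

$$
x_j^1-x_i^1\ge C_0\delta^\eta u,
$$

where the constant $C_0$ is chosen in Step 2.

**Step 1: many forward pairs nearly meet.** Consider the members of an $(a,b+t)$-cell whose coordinate $x^1$ lies in an interval of length $C_0\delta^\eta u$. They meet $O(\delta^{-m\eta})$ of the $(a+\eta,b+t)$-cells, since there are $O(\delta^{-(m-1)\eta})$ choices of $\mathbf x$-cube and $O(\delta^{-\eta})$ choices of height interval. By hypothesis,

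$$
F(a+\eta,b+t)-F(a,b+t)>\theta\eta\ge m\eta.
$$

So, by (10), these members form an $o(1)$ fraction of their cell.

Sort every cell by $x^1$. At least $N/3$ indices $l$ are neither in the lowest third of their $(a,b+t)$-cell nor in the highest third of their $(a+t,b)$-cell, with thirds rounded down. For such an $l$:

- at least a quarter of the members $i$ of the first cell make $(i,l)$ forward;
- at least a third of the members $j$ of the second cell have $x_j^1\ge x_l^1$.

This gives at least $N^3\delta^{F(a,b+t)+F(a+t,b)+o(1)}$ triples $(i,l,j)$. In each of them $(i,j)$ is forward, and (7) yields

$$
\|\mathbf x_j-\mathbf x_i\|\lesssim u,\qquad\|\boldsymbol\xi_j-\boldsymbol\xi_i\|\lesssim w,\qquad|D_{ij}|\lesssim\rho uw. \tag{11}
$$

For fixed $(i,j)$, any two admissible indices $l,l'$ share both cells. Thus $\|\mathbf x_l-\mathbf x_{l'}\|\lesssim\rho u$, $\|\boldsymbol\xi_l-\boldsymbol\xi_{l'}\|\lesssim\rho w$ and $|D_{ll'}|\lesssim\rho uw$. By (8), these indices meet $O(1/\rho)$ of the $(a+t,b+t)$-cells. Each pair therefore arises at most $\rho^{-1}N\delta^{F(a+t,b+t)-o(1)}$ times.

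Keep the pairs whose index $i$ lies in the most popular $(a,b)$-cell. There remain at least

$$
\rho N_0^2\,\delta^{-M(p,t)+o(1)} \tag{12}
$$

forward pairs satisfying (11).

**Step 2: rescaling.** Let $i_0$ belong to that cell. By (7) and (11), both members of each remaining pair lie in

$$
Y=\{j:\|\mathbf x_j-\mathbf x_{i_0}\|\le C_1u,\ \|\boldsymbol\xi_j-\boldsymbol\xi_{i_0}\|\le C_1w,\ |D_{i_0j}|\le C_1uw\},
$$

where $C_1$ depends only on $n$. By (8) and (10), $|Y|\le N_0\delta^{-o(1)}$.

Choose $C_0$ so that $\|\mathbf z_j-\mathbf z_i\|\le(C_0-1)u$ on $Y$. By (6), every forward pair in $Y$ satisfies $|D_{ij}|\ge\delta+\phi_i\delta^\eta u\gtrsim\delta+\phi\delta^\eta u$. Writing $\bar D_{ij}=D_{ij}/(uw)$, we obtain

$$
|\bar D_{ij}|\ge\rho_0\quad\text{for all forward pairs in }Y,\qquad\text{where }\rho_0=\delta^{\ell(p)+o(1)}\le\rho. \tag{13}
$$

For $j\in Y$, introduce the bounded variables

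$$
\bar{\mathbf x}_j=\frac{\mathbf x_j-\mathbf x_{i_0}}u,\qquad\bar{\boldsymbol\xi}_j=\frac{\boldsymbol\xi_j-\boldsymbol\xi_{i_0}}w,\qquad\bar y_j=\bar D_{i_0j},\qquad\bar h_j=\bar y_j-\langle\bar{\boldsymbol\xi}_j,\bar{\mathbf x}_j\rangle.
$$

By (7), $\bar D_{ij}=\bar y_j-\bar h_i-\langle\bar{\boldsymbol\xi}_i,\bar{\mathbf x}_j\rangle$.

Let $0\le s\le\ell(p)$. If two indices have $(\bar{\mathbf x},\bar y)$ in a common cube of side $\delta^s$, then $|\bar D_{ij}|\lesssim\delta^s$. By (8) and (10), such a cube contains at most $N\delta^{F(a+s,b)-o(1)}$ indices. In the same way, a cube of side $\delta^s$ in the variables $(\bar{\boldsymbol\xi},\bar h)$ contains at most $N\delta^{F(a,b+s)-o(1)}$ indices.

**Step 3: the forward restriction costs only a logarithm.** Let $S(\lambda)=\sum e^{\mathrm i\lambda\bar D_{ij}}$, summed over all forward pairs in $Y$.

Sort the $2|Y|$ numbers $x_i^1+C_0\delta^\eta u$ and $x_j^1$ together, putting shifted numbers first in ties, and bisect the list recursively. Assign each forward pair to the split that separates its two numbers. This partitions the forward pairs into $O(\log(1/\delta))$ levels. Each level is a union of products $I_q\times J_q$, with the $I_q$ pairwise disjoint and the $J_q$ pairwise disjoint. In particular, $\sum_q\sqrt{|I_q||J_q|}\le|Y|$ on each level.

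Apply Lemma 12 to every product. Since $\theta\ge1+m/2$, we get

$$
\int_{\Lambda\le|\lambda|\le2\Lambda}|S(\lambda)|\,d\lambda\le N_0^2\,\delta^{G(p,s)-o(1)}\qquad\text{for }\Lambda=\delta^{-s},\ 0\le s\le\ell(p). \tag{14}
$$

For $\Lambda>\delta^{-\ell(p)}$, use the cube counts at $s=\ell(p)$. This gives the bound (14) for $s=\ell(p)$, multiplied by $(\Lambda\delta^{\ell(p)})^{1+m/2}$.

**Step 4: comparison of scales.** Take a smooth compactly supported $\chi\ge0$ such that $\chi(\bar D_{ij}/\rho)\ge1$ whenever (11) holds. Take a smooth $\chi_0$ supported in $(-1,1)$ with the same integral, and put

$$
g(y)=\rho^{-1}\chi(y/\rho)-\rho_0^{-1}\chi_0(y/\rho_0).
$$

By (12), (13) and Fourier inversion,

$$
N_0^2\,\delta^{-M(p,t)+o(1)}\le\sum_{\text{forward pairs in }Y}g(\bar D_{ij})\lesssim\int|\hat g(\lambda)||S(\lambda)|\,d\lambda.
$$

We have $|\hat g(\lambda)|\lesssim\min\{\rho|\lambda|,\ 1,\ (\rho_0|\lambda|)^{-n-1}\}$. Split the integral into three ranges:

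- The range $|\lambda|\le1$ contributes $O(\rho|Y|^2)\le N_0^2\delta^{t-o(1)}$.
- Each of the $O(\log(1/\delta))$ dyadic blocks covered by (14) contributes at most $N_0^2\delta^{G(p,s)+(t-s)_+-o(1)}$.
- The remaining blocks form a geometric series with sum at most $N_0^2\delta^{G(p,\ell(p))-o(1)}$.

Comparing exponents gives $-M(p,t)\ge\min_s[G(p,s)+(t-s)_+]$. ∎

### B.6 A Lemma on Lipschitz Functions

**Lemma 14.** Let $\Phi$ be $L$-Lipschitz on $\mathcal D$ in the $\ell_1$ norm. Suppose that $q_0\in\mathcal D$ has $\ell(q_0)>0$ and that, for some $\kappa_0\in(0,1]$,

$$
\Phi(q_0+h)\ge\Phi(q_0)+\kappa_0\|h\|_1\qquad\text{whenever }h\ge0\text{ and }q_0+h\in\mathcal D.
$$

Then, for every relatively open neighborhood $U$ of $q_0$, there are $p$ and $t$ with $p\in U$, $p+(0,t)\in U$, $0<2t<\ell(p)$ and $\Gamma(p,t)>0$.

*Proof.* Shrink $U$ so that $\ell>0$ on it. Write $h=(h_1,h_2)$ as $[\tau,\zeta]$, with $\tau=h_1+h_2$ and $\zeta=h_1-h_2$. Then $\|h\|_1=\max\{|\tau|,|\zeta|\}$, and $h\ge0$ means $|\zeta|\le\tau$.

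Call $(q,\alpha,\beta)$ a *support* if $q\in U$, $\alpha>0$, and the following two conditions hold:

- $G(q,s)>0$ for all $0<s\le\ell(q)$.
- For some $r\in(0,\ell(q))$, the excess $E(h)=\Phi(q+h)-\Phi(q)-\alpha\tau-\beta\zeta$ is nonnegative for $|\zeta|\le\tau\le r$.

Every support has $\alpha+|\beta|\le L$, so its excess is $2L$-Lipschitz. Moreover, there is $g_0>0$ such that, for all sufficiently small $h\ge0$,

$$
G(q+h,s)\ge\alpha s-E(h)\quad(s\le r/2),\qquad G(q+h,s)\ge g_0\quad(r/2\le s\le\ell(q+h)). \tag{15}
$$

The first bound follows from $E\ge0$, and the second from continuity and compactness.

Let $H(v)=\sup(\alpha+\beta v)$, taken over all supports. This function is finite and convex. Since $(q_0,\kappa_0,0)$ is a support, $H\ge\kappa_0$. Put $v_0=\kappa_0/(4L)$ and $c=\kappa_0/(400L)$.

**Claim.** If $|v|\le v_0$ and a support has $\alpha+\beta v\ge\kappa_0/2$, then $\alpha\ge\kappa_0/4$ and

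$$
\limsup_{\rho\downarrow0}\frac{E([\rho,v\rho])}\rho\le\frac2c\big(H(v)-\alpha-\beta v\big). \tag{16}
$$

The bound on $\alpha$ follows from $|\beta|\le L$. For (16), suppose that $E([\rho,v\rho])\ge\gamma\rho$ for some $\gamma>0$ and arbitrarily small $\rho$. We construct a better support.

Put $\sigma=\gamma\rho/(8L)\le\rho/4$ and $\epsilon=c\gamma$, so that $\epsilon\rho=8cL\sigma$. Minimize

$$
W(h)=E(h)-\epsilon\tau+2\epsilon\rho\,(\zeta-v\tau)^2/\sigma^2\qquad\text{over }|\zeta|\le\tau\le\rho+\sigma.
$$

We have $W(0)=0$. If $\tau\ge\rho$, then $W>0$. Indeed, $\epsilon\tau\le\frac54\epsilon\rho$, while either $|\zeta-v\tau|\ge\sigma$ or $E(h)\ge\gamma\rho-4L\sigma=\gamma\rho/2$. A minimizer $h'=[\tau',\zeta']$ therefore satisfies

$$
\tau'<\rho,\qquad E(h')\le\epsilon\rho,\qquad|\zeta'-v\tau'|\le\sigma.
$$

Let $q'=q+h'$ and $\mu=4\epsilon\rho(\zeta'-v\tau')/\sigma^2$, so that $|\mu|\le32cL$. For $|\zeta|\le\tau\le\sigma$, minimality gives

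$$
\Phi(q'+h)-\Phi(q')\ge(\alpha+\epsilon+\mu v)\tau+(\beta-\mu)\zeta-64cL\tau^2/\sigma. \tag{17}
$$

For $0<s\le\sigma$, (17) gives $G(q',s)\ge(\alpha-96cL)s>0$. For $\sigma\le s\le r/2$, (15) gives $G(q',s)\ge\alpha s-8cL\sigma>0$. For larger $s$, (15) gives $G(q',s)\ge g_0$.

For small $\rho$ we also have $q'\in U$. By (17), the triple $(q',\ \alpha+\mu v+\epsilon/2,\ \beta-\mu)$ is then a support. Hence $H(v)\ge\alpha+\beta v+c\gamma/2$, which proves the claim.

Now choose $v\in(-v_0,v_0)$ at which $H$ is differentiable, and put $\gamma=c\kappa_0/400$. Choose $\vartheta>0$ so small that

$$
|v|+\vartheta\le v_0\qquad\text{and}\qquad H(v+\vartheta)+H(v-\vartheta)-2H(v)\le\gamma\vartheta.
$$

Choose a support with $\alpha+\beta v\ge H(v)-\gamma\vartheta$. The function $v'\mapsto H(v')-\alpha-\beta v'$ is convex and nonnegative, and its values at $v\pm\vartheta$ sum to at most $3\gamma\vartheta$. It is therefore at most $3\gamma\vartheta\le\kappa_0/2$ on $[v-\vartheta,v+\vartheta]$. In particular, the claim applies throughout this interval.

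Let $h=[\rho,v\rho]$, $p=q+h$ and $t=\vartheta\rho/2$. The three points $h$, $h+(t,0)$ and $h+(0,t)$ have $\tau\le2\rho$. Their ratios $\zeta/\tau$ lie in $[v-\vartheta,v+\vartheta]$ and do not depend on $\rho$. For small $\rho$, (16) bounds the excess at each of them by $32\gamma t/c$.

Since $E\ge0$, it follows that $M(p,t)\ge-64\gamma t/c$. By (15), for small $\rho$,

$$
\min_s\big[G(p,s)+(t-s)_+\big]\ge\kappa_0t/4-32\gamma t/c.
$$

Thus $\Gamma(p,t)\ge(\kappa_0/4-96\gamma/c)\,t>0$. The other requirements on $p$ and $t$ hold for small $\rho$. ∎

### B.7 Completion of the Proof

Let $q_0=(a_0,b_0)$ minimize $\Phi(a,b)-\kappa(a+b)/2$ over $\mathcal D$. This function is $(2n+1)$-Lipschitz and vanishes at the origin. By Lemma 11, it is at least $\kappa/2$ wherever $\ell=0$. Hence $\ell(q_0)>0$, and comparison with the point $(1-b_0,b_0)$ gives

$$
1-a_0-b_0\ge\frac\kappa{4n+2}>\eta.
$$

Minimality also gives $\Phi(a_0+\eta,b_0)\ge\Phi(q_0)+\kappa\eta/2$. So $q_0$ has a relatively open neighborhood $U$ on which

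$$
a+b+\eta<1\qquad\text{and}\qquad\Phi(a+\eta,b)>\Phi(a,b).
$$

Lemma 14, with $\kappa_0=\kappa/2$, provides $p$ and $t$ with $p+(0,t)\in U$, $0<2t<\ell(p)$ and $\Gamma(p,t)>0$. These conditions are open, so we may take $p$ and $t$ rational. Lemma 13 then gives $\Gamma(p,t)\le0$. This contradiction proves Theorem 7. ∎
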